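\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,bm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\x}{\bm{x}}
\newcommand{\xb}{\bar{\bm{x}}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\h}{\bm{h}}
\newcommand{\e}{\bm{e}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bu}{\bm{u}}
\newcommand{\br}{\bm{r}}
\newcommand{\one}{\bm{1}}
\newcommand{\bpsi}{\bm{\psi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\B}{\bm{B}}
\newcommand{\I}{\bm{I}}
\newcommand{\M}{\bm{M}}
\newcommand{\W}{\bm{W}}
\newcommand{\X}{\bm{X}}
\newcommand{\Y}{\bm{Y}}
\newcommand{\bPi}{\bm{\Pi}}
\newcommand{\bGam}{\bm{\Gamma}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
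\newcommand{\cN}{\mathcal{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\Bin}{\mathrm{Binom}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{The Sharp Noise Threshold for Perfect Recovery\\ in Random Intersection Graph Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two independently subsampled copies of a random intersection graph whose sparse binary vertex features are observed in Gaussian noise. Liu and Austern proved that a two-layer graph neural network recovers the features and the vertex correspondence when $\min\{s,\,qm/s,\,qm/(\sigma^2s^2)\}\gg\log n+\log d$. Here $n$ is the number of vertices, $d$ the dimension, $s$ the sparsity, $qm$ the order of the observed degree, and $\sigma^2$ the noise variance. Keeping only the first two conditions, we determine what noise can be tolerated. The correspondence can be recovered at every noise level, even when most vertices have no edge common to the two graphs. The features can be recovered below the sharp threshold $\sigma^2=ns/(2d\log d)$, and by no estimator above it. This threshold exceeds the earlier noise bound by a factor of order at least $s/q$. When $qm/s^2\gg\log n+\log d$, both guarantees are attained in polynomial time. This covers every case in which the earlier theorem allows non-vanishing noise.
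\end{abstract}

\section{INTRODUCTION}
A graph neural network (GNN) denoises vertex features by averaging them along edges. When edges indicate similar features, this helps with tasks such as aligning two networks built on the same population. Liu and Austern~\cite{LA} made the effect precise in a model where each of $n$ vertices has about $s$ out of $d$ binary features, and vertices sharing at least $t$ features are adjacent. Two copies of the graph are observed. In each, edges are kept with probability $q$ and features receive Gaussian noise of variance $\sigma^2$. With $m$ the order of the degree before subsampling, their main theorem says that one round of averaging and thresholding recovers the features and the matching if
\begin{equation}\label{eq:LA}
\min\Bigl\{s,\frac{qm}{s},\frac{qm}{\sigma^2s^2}\Bigr\}\gg\log n+\log d.
\end{equation}

Their lower bounds concern that network and the direct matching of noisy features, so they leave the limits of the problem itself open. There is reason to expect a large gap. Only a fraction of order $1/s$ of the neighbors of a vertex carry any given one of its features, and the others contribute noise. The right set over which to average coordinate $k$ is the \emph{class} of all vertices with feature $k$. We show that the edges determine all these classes exactly, and that passing messages between vertices and classes tolerates the largest possible noise.

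\subsection{Contributions}
Our results hold for every fixed $t$, under the first two conditions in~\eqref{eq:LA} and the density bound used in the proofs of~\cite{LA}.
\begin{enumerate}
\itemsep0em
\item For the matching, we remove the third condition in~\eqref{eq:LA}. Our estimator uses only the edges.
\item For the features, we replace the third condition by $\sigma^2\le(1-\epsilon)ns/(2d\log d)$. Every estimator fails when $\sigma^2\ge(1+\epsilon)ns/(2d\log d)$.
\item We attain both guarantees in polynomial time when $qm/s^2\gg\log n+\log d$.
\end{enumerate}

\subsection{Limitations}
\begin{enumerate}
\itemsep0em
\item Our estimator differs from the network of~\cite{LA}. It passes messages on a vertex--class graph that must first be computed. Like that network, it uses the model parameters.
\item Without the condition $qm/s^2\gg\log n+\log d$, we compute the classes by exhaustive search.
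\item We do not claim that the first two conditions in~\eqref{eq:LA} are necessary, and we report no experiments.
\end{enumerate}

\subsection{Related work}
R\'acz and Sridhar~\cite{RS} match correlated inhomogeneous random graphs with the $k$-core estimator, which searches over permutations. In the present model this calls for $mq^2\gg\log n$; see \cite[Remark~3]{LA}. Huang, Jiao, Li and Li~\cite{HJLL1,HJLL2} give efficient algorithms and information-theoretic limits for dense spherical geometric graphs with correlated latent points. Thresholds for Gaussian graphs with vertex attributes appear in~\cite{AG,HTY}. These Gaussian and spherical results do not apply to our model, and we know of no earlier improvement of~\eqref{eq:LA} for feature recovery.

The closest work on recovering classes treats $t=1$ and $q=1$, where classes are cliques. Nikoletseas, Raptopoulos and Spirakis~\cite{NRS} showed that large cliques come from single features. G\"obel, Ruff and Schiller~\cite{GRS} extended this to a wide range of polynomial class sizes, allowing added noise edges. They also gave robust polynomial-time algorithms for dense graphs with class size $\gg\sqrt{n\log n}$. Chen, Song, Tao and Zhang~\cite{CSTZ} study a related Boolean factorization problem. For $t\ge2$ or small $q$, a class can have vanishing edge density. Proposition~\ref{pp:density} below is an analogue of the clique theorems for that setting, valid once the degree inside a class is $\gg\log n$.

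Several ingredients are borrowed. Proposition~\ref{pp:overlap} is a version of an inequality of Warnke~\cite{W}. Isolating a coordinate with two samples that share it, and then taking a top eigenvector, is an idea from dictionary learning~\cite{AAN,AGM}. Embedding vertices through their edges to a reference set is also done in~\cite{HJLL1}. Our matching step is a form of color refinement, as in random graph isomorphism~\cite{BES}. Once the classes are known, labeling them is essentially a Gaussian planted matching problem~\cite{DCK}, which explains the constant in our threshold.

\subsection{Notations}
Vectors and matrices are bold, and $\x(k)$ is entry $k$ of $\x$. We write $\e_k$ for a standard basis vector, $\one_U$ for the indicator vector of $U$, and $\norm{\cdot}$ for the Euclidean or operator norm. Limits are taken as $n\to\infty$, and $f\gg g$ means $g/f\to0$. Implicit constants may depend on $t$. All $o(\cdot)$ terms are uniform over vertices, features and subsets. An event holds \emph{with high probability} (w.h.p.) if its probability is $1-o(1)$, and \emph{with overwhelming probability} if its probability is $1-n^{-\omega(1)}$.

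\section{PROBLEM DEFINITION}
We use the model of~\cite{LA}, with a fixed integer $t\ge1$.

\begin{definition}[Random intersection graph]
Let $\X\in\{0,1\}^{n\times d}$ have independent Bernoulli$(s/d)$ entries and rows $\x_1,\dots,\x_n$. The graph $G_0$ on $[n]$ joins distinct $i,j$ when $\inner{\x_i}{\x_j}\ge t$. The support of $\x_i$ is $S_i$, and the \emph{class} of feature $k$ is $C_k=\{i:\x_i(k)=1\}$.
\end{definition}

\begin{definition}[Noisy and incomplete copies]
A copy of $G_0$ keeps each edge independently with probability $q$ and attaches to vertex $i$ the vector $\x_i$ plus independent $\cN(\bm0,\sigma^2\I_d)$ noise. We observe two copies $G=(\Y,E)$ and $G'=(\Y',E')$, independent given $\X$. In $G'$, vertex $i$ is renamed $\pi^*(i)$ for an unknown permutation $\pi^*$.
\end{definition}

The task is to recover $\pi^*$ and $\X$ exactly. As in~\cite{LA}, put $m=n(s^2/(td))^t$. We also use
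\[
p=\frac sd,\qquad \lambda=\frac{s^2}{d},\qquad K=np,\qquad
\theta=\frac{\lambda^{t-1}}{(t-1)!},\qquad
D=q\theta K=\frac{t^t}{(t-1)!}\cdot\frac{qm}{s},\qquad L=\log n+\log d.
\]
Thus $K$ is the expected size of a class, and $D$ is roughly the observed degree inside a class. Our standing assumption is
\begin{equation}\label{eq:A}
\min\Bigl\{s,\frac{qm}{s}\Bigr\}\gg\log n+\log d
\qquad\text{and}\qquad n\ge(12t)^tm.
\end{equation}
The last inequality is equivalent to $\lambda\le1/12$. It is also assumed in the proof of the main theorem of~\cite{LA}; see Theorems~4 and~5 there.

\section{MAIN RESULTS}
The estimator has three steps.

\emph{Step 1: find the classes.} Call a nonempty vertex set \emph{dense} if it has at most $1.01K$ vertices and induces a subgraph of minimum degree at least $0.9D$. Let $\cC$ and $\cC'$ be the families of inclusion-maximal dense sets of $G$ and $G'$.

\emph{Step 2: match the vertices.} Let $\varphi(i)$ be the pair consisting of the number of sets of even size and the number of sets of odd size in $\cC$ that contain $i$. The \emph{signature} of $C\in\cC$ is the multiset $\{\varphi(i):i\in C\}$. Compute signatures in $G'$ in the same way, and pair sets with equal signatures. Let $\hat\pi(i)$ be the vertex of $G'$ that lies in exactly the partners of the sets containing $i$.

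\emph{Step 3: recover the features.} Put $\bar\y_i=(\y_i+\y'_{\hat\pi(i)})/2$. Pass messages from vertices to classes, solve an assignment problem, and pass the result back:
\begin{equation}\label{eq:est}
\bm g_C=\sum_{i\in C}\bar\y_i,\qquad
\hat\tau=\argmax_{\text{bijections }\tau:\cC\to[d]}\ \sum_{C\in\cC}\bm g_C(\tau(C)),\qquad
\z_i=\sum_{C\ni i}\e_{\hat\tau(C)}.
\end{equation}
If a step is not well defined, the estimator fails.

\begin{theorem}[Perfect recovery]\label{th:main}
Assume~\eqref{eq:A} and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\itemsep0em
\item[(a)] For every noise level $\sigma$, w.h.p.\ $\hat\pi=\pi^*$.
\item[(b)] W.h.p.\ $\z_i=\x_i$ for all $i\in[n]$, provided that
\[
\sigma^2\le(1-\epsilon)\frac{ns}{2d\log d}.
\]
\end{enumerate}
\end{theorem}

The main difficulty is to rule out dense sets that draw their edges from many different features. This needs a tail bound for dependent edges that survives a union bound over all small vertex sets, with no extra logarithmic factor lost. The proof is in Appendices~\ref{ap:aux} and~\ref{ap:main}.

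\begin{remark}[Comparison with the two-layer GNN]
Condition~\eqref{eq:LA} requires $\sigma^2\ll qm/(s^2L)$. The bound in Theorem~\ref{th:main}(b) is larger by a factor of order at least
\[
\frac sq\Bigl(\frac nm\Bigr)^{1-1/t}\ \ge\ s.
\]
Table~\ref{tb:phase} gives the resulting exponents when $q$ is constant.
\end{remark}

\begin{table}[h]
\centering
\caption{Tolerated noise variance for feature recovery, up to logarithmic factors, when $m=n^\alpha$ with $0<\alpha<1$, $d=n^\beta$, and $q$ is constant.}\label{tb:phase}
\begin{tabular}{c|c|c|c}
\hline
 & range of $\beta$ & Liu and Austern & Theorem~\ref{th:main} (optimal)\\
\hline
$t=1$ & $1-\alpha<\beta<1+\alpha$ & $n^{1-\beta}$ & $n^{(1+\alpha-\beta)/2}$\\
$t=2$ & $(1-\alpha)/2<\beta<(1+3\alpha)/2$ & $n^{(1+\alpha)/2-\beta}$ & $n^{(3+\alpha-2\beta)/4}$\\
\hline
\end{tabular}
\end{table}

\begin{remark}[Matching with few common edges]
The $k$-core condition $mq^2\gg\log n$ asks for many edges common to both graphs at each vertex. Our condition $qm/s\gg L$ is weaker when $q\ll1/s$, and stronger when $q\gg1/s$. For example, take $t=1$, $s=n^{0.1}$, $d=n^{0.3}$ and $q=n^{-0.6}$. Then $mq^2=n^{-0.3}$, so almost every vertex has no common edge. Theorem~\ref{th:main} still applies, as does the next theorem.
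\end{remark}

Steps 2 and 3 take polynomial time. Under one more condition, Step 1 can also be carried out efficiently.

\begin{theorem}[Perfect recovery in polynomial time]\label{th:poly}
Assume~\eqref{eq:A} and $qm/s^2\gg\log n+\log d$. There is a polynomial-time algorithm that, given only the edges of $G$, outputs the unlabeled family $\{C_1,\dots,C_d\}$ w.h.p. Hence both conclusions of Theorem~\ref{th:main} are attained in polynomial time.
\end{theorem}

The algorithm and its analysis are in Appendix~\ref{ap:poly}.

\begin{remark}
If~\eqref{eq:LA} holds with $\sigma$ bounded away from zero, then $qm/s^2\gg L$. So wherever the theorem of~\cite{LA} tolerates constant noise, the optimal noise level can be tolerated efficiently. When $t=q=1$ and $\lambda$ is constant, the extra condition reads $K\gg\sqrt{n\log n}$, as in~\cite{GRS}.
\end{remark}

Finally, the constant in Theorem~\ref{th:main}(b) cannot be improved by any method.

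\begin{theorem}[Impossibility of perfect recovery]\label{th:lower}
Assume~\eqref{eq:A} and fix $\epsilon>0$. If
\[
\sigma^2\ge(1+\epsilon)\frac{ns}{2d\log d},
\]
then $\PP(\hat\X=\X)\to0$ for every estimator $\hat\X$, even one that is given $\pi^*$.
\end{theorem}

The obstruction is that exchanging the labels of some two classes increases the likelihood; see Appendix~\ref{ap:lower}.

\begin{remark}
If only $G$ is observed, the same proofs give the sharp threshold $ns/(4d\log d)$ for the features. The second copy halves the effective noise variance.
\end{remark}

\section{OPEN PROBLEMS}
When $sL\ll qm\lesssim s^2L$, the classes are identifiable but our efficient algorithm does not apply. We do not know in general which part of this range admits polynomial-time recovery. It is also open whether a GNN acting only on the observed edges can reach the threshold of Theorem~\ref{th:main}. Finally, when $qm/s\lesssim\log n$ the edges need not determine the classes, and the optimal way to combine them with the features is unknown.

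\appendix
\section{PRELIMINARIES}
We assume~\eqref{eq:A} throughout and take $n$ large. Put $D_0=\theta K$. Then
\begin{equation}\label{eq:basic}
K\ge D_0\ge D\gg L,\qquad p\le1/s\to0,\qquad s\le d\le p^{-2}\le n^2.
\end{equation}
In particular $d\to\infty$ and $L\asymp\log n$. We use the following standard facts.
\begin{itemize}
\itemsep0em
\item \emph{Chernoff bounds.} A binomial variable $N$ with mean $\mu$ satisfies $\PP(\abs{N-\mu}\ge z)\le2e^{-z^2/(2\mu+z)}$ and $\PP(N\ge1.05\mu+z)\le1.05^{-z}$ for $z>0$.
\item \emph{Gaussian maxima.} The maximum of finitely many jointly Gaussian variables has variance at most their largest variance. If centered Gaussian families satisfy $\EE(g_a-g_b)^2\ge\EE(g^*_a-g^*_b)^2$ for all $a,b$, then $\EE\max g_a\ge\EE\max g_a^*$ (Sudakov--Fernique; see~\cite{V}).
\item \emph{Davis--Kahan.} Suppose that two symmetric matrices differ by $o(1)$ in norm, and the top eigenvalue of one is separated from its other eigenvalues by a constant. Then their top unit eigenvectors differ by $o(1)$, up to sign.
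\end{itemize}

The next bound follows the method of \cite[Theorem~9]{W}.

\begin{proposition}[Families with bounded overlap]\label{pp:overlap}
Consider independent Bernoulli variables and a finite indexed family of nonempty sets of at most $r$ of them. A member \emph{occurs} if all its variables equal $1$. Let $\mu>0$ bound the expected number of occurring members, and let $b>0$ and $N\ge\mu/0.95$. The probability that there is a subfamily of at least $N$ occurring members, with each variable in at most $b$ of them, is at most
\[
\Bigl(\frac{\mu}{0.95N}\Bigr)^{N/(20rb)}.
\]
\end{proposition}

\begin{proof}
Let $y=\lceil N/(20rb)\rceil$. Count the ordered $y$-tuples of pairwise disjoint occurring members. By independence, the expected count is at most $\mu^y$. In a subfamily as described, each member meets at most $rb$ members. Choosing greedily gives at least $(N-(y-1)rb)^y\ge(0.95N)^y$ tuples. Apply Markov's inequality.
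\end{proof}

\begin{proposition}[Sample covariance]\label{pp:cov}
Let $\bu_1,\dots,\bu_N$, $N\le n$, be i.i.d.\ vectors in a Euclidean space of any finite dimension, with $\norm{\bu_i}\le n^{O(1)}$. Suppose that $N\norm{\EE\bu_1\bu_1^\top}\le\Lambda$, and that $\norm{\bu_1}^2\le R$ with overwhelming probability, where $R\ge n^{-O(1)}$. With probability $1-O(n^{-10})$,
\[
\Bigl\lVert\sum_i\bu_i\bu_i^\top-N\EE\bu_1\bu_1^\top\Bigr\rVert=O(\sqrt{\Lambda RL}+RL).
\]
In that event the Gram matrix of the $\bu_i$ has norm $O(\Lambda+RL)$.
\end{proposition}

\begin{proof}
Replacing $\bu_i$ by zero when $\norm{\bu_i}^2>R$ changes probabilities and expectations by $n^{-\omega(1)}$. So assume $\norm{\bu_i}^2\le R$.

The intrinsic-dimension Bernstein inequality \cite[Theorem~7.7.1]{T} concerns independent centered symmetric matrices $\bm A_i$ with $\norm{\bm A_i}\le R$ and $\sum_i\EE\bm A_i^2\preceq\bm V$. With $v=\norm{\bm V}$, it gives
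\[
\PP\Bigl(\Bigl\lVert\sum_i\bm A_i\Bigr\rVert\ge z\Bigr)\le\frac{8\tr\bm V}{v}\exp\Bigl(-\frac{z^2/2}{v+Rz/3}\Bigr)\qquad\text{for }z\ge\sqrt v+R/3.
\]
Take $\bm A_i=\bu_i\bu_i^\top-\EE\bu_i\bu_i^\top$ and $\bm V=RN\,\EE\bu_1\bu_1^\top+R(\Lambda+R)\e_1\e_1^\top$. Then $v\asymp R(\Lambda+R)$ and $\tr\bm V/v\le n+1$, and the bound follows. The Gram matrix has the same norm as $\sum_i\bu_i\bu_i^\top$.
\end{proof}

\section{AUXILIARY LEMMAS}\label{ap:aux}
Let $e_0(U)$ and $e(U)$ count the edges of $G_0$ and $G$ inside $U$. The aim of this section is to show that a small set can have large average degree only by overlapping a single class.

\begin{proposition}[Density of small sets]\label{pp:density}
W.h.p., every $U\subseteq[n]$ with $1\le\abs U\le2K$ satisfies
\[
\frac{2e(U)}{\abs U}\le\frac DK\Bigl(1.2\max_k\abs{U\cap C_k}+0.1\abs U+0.01K\Bigr).
\]
\end{proposition}

\begin{lemma}[Regularity]\label{lm:reg}
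Fix $V\subseteq[n]$ with $\abs V\ge n/4$, and put $D_V=D\abs V/n$. W.h.p.\ the following hold for all $i\in[n]$ and all $k\ne l$.
\begin{enumerate}
\itemsep0em
\item[(i)] $\abs{S_i}=(1+o(1))s$, $\abs{C_k}=(1+o(1))K$ and $\abs{C_k\cap C_l}=o(K)$. The rows of $\X$ are distinct.
\item[(ii)] The number of $G$-neighbors of $i$ in $C_k\cap V$ is at least $0.9D_V$ if $i\in C_k$, and at most $0.1D_V$ otherwise.
\item[(iii)] If $i\in C_k\cap C_l$, then $i$ has $o(D_0)$ $G_0$-neighbors in $C_k\cap C_l$.
\end{enumerate}
\end{lemma}

\begin{proof}
The counts in (i) are binomial with means $s$, $K$ and $Kp$. Two given rows coincide with probability $(1-2p(1-p))^d\le e^{-s}$.

Given $\x_i$ with $\abs{S_i}=(1+o(1))s$, the counts in (ii) and (iii) are also binomial. In (ii) the success probability is
\begin{align*}
qp\,\PP(\Bin(\abs{S_i}-1,p)\ge t-1)&\ge(e^{-\lambda}-o(1))qp\theta&&\text{if }i\in C_k,\\
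qp\,\PP(\Bin(\abs{S_i},p)\ge t)&\le(\lambda+o(1))qp\theta&&\text{if }i\notin C_k.
\end{align*}
Here $e^{-\lambda}>0.92$ and $\lambda<0.084$. In (iii) it is $p^2\PP(\Bin(\abs{S_i}-2,p)\ge t-2)=O(p\theta/s)$, so the mean is $o(D_0)$.

Since $s,D\gg L$, the Chernoff bound makes each assertion hold with overwhelming probability when the $o(1)$ factors are replaced by any fixed tolerance. Take a union bound and let the tolerance tend to zero slowly.
\end{proof}

\begin{lemma}[Subsets of one class]\label{lm:inside}
Fix $\delta>0$. W.h.p., for all $k$ and all $W\subseteq C_k$,
\[
e_0(W)\le\theta\abs W(0.55\abs W+\delta K).
\]
\end{lemma}

\begin{proof}
Write $w=\abs W$ and let $N$ be the right side. Since $e_0(W)\le w^2/2$, we may assume $t\ge2$ and $w\ge\delta D_0$. Condition on column $k$, with $\abs{C_k}\le2K$.

Consider the sets of entries $f\times T$, where $f\subseteq W$ is a pair and $T\subseteq[d]\setminus\{k\}$ has size $t-1$. The expected number that occur is at most $\mu=\theta w^2/2$. Each edge in $W$ supplies an occurring set, and we choose one per edge. On the event of Lemma~\ref{lm:reg}(iii), each entry lies in at most $b$ chosen sets, for a deterministic $b=o(D_0)$. By Proposition~\ref{pp:overlap}, that event and $e_0(W)>N$ hold together with probability at most
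\[
(1.045+\delta K/w)^{-\delta D_0w/(40tb)}.
\]
The number of choices of $W$ is at most $(2eK/w)^w\le(1.045+\delta K/w)^{cw}$, where $c$ depends only on $\delta$. Since $D_0/b\to\infty$, the product is at most $e^{-w}$. The sum over $k$ and $w\ge\delta D_0\gg L$ tends to zero.
\end{proof}

For $1\le u\le2K$, write $h=h(u)=\log(n/u)$. By~\eqref{eq:basic},
\begin{equation}\label{eq:h}
h\ge\log\frac1{2p}\to\infty,\qquad d\le e^{3h},\qquad\binom nu\le e^{2hu}.
\end{equation}
Call a column $k$ \emph{popular} for a set $U$ of size $u$ if $\abs{U\cap C_k}\ge a(u)$, where $a(u)=50+Ke^{-h/2}$.

\begin{lemma}\label{lm:popular}
W.h.p., for every $U$ of size $u\le2K$, the rows in $U$ have at most $10u$ ones in popular columns.
\end{lemma}

\begin{proof}
Suppose they have $y>10u$ such ones. These lie in at most $y/a(u)$ columns, which can be chosen in at most $2d^{y/50}$ ways. Since $up/a(u)\le e^{-h/2}$, the probability for given $u$ and $y$ is at most
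\[
e^{2hu}\cdot2d^{y/50}\cdot\Bigl(\frac{eup}{a(u)}\Bigr)^y\le2\exp\bigl(y+hy(0.2+0.06-0.5)\bigr)\le e^{-hy/5}.
\]
By~\eqref{eq:h}, the sum over $u$ and $y>10u$ tends to zero.
\end{proof}

Fix the constants
\[
\epsilon_0=10^{-3},\qquad\rho=5200t^3/\epsilon_0,\qquad A=2t\rho^{8t},\qquad\delta=\epsilon_0/(8A).
\]
Call $C_k$ \emph{heavy} for $U$ if $\abs{U\cap C_k}\ge\delta K$. An edge of $G_0$ inside $U$ is \emph{light} if no heavy class contains both of its ends.

\begin{lemma}[Light edges]\label{lm:light}
W.h.p., every $U$ of size $u\in[1,2K]$ has fewer than $N=0.046\,\theta u^2+\epsilon_0D_0u$ light edges.
\end{lemma}

\begin{proof}
Proposition~\ref{pp:overlap} cannot be applied directly, because a few entries of $\X$ may take part in very many edges. We set such entries aside in a set $Q$ and pay for $Q$ in a union bound.

\emph{A probability bound.} Fix $U$ and a set $Q\subseteq U\times[d]$ with $\abs Q\le Au$, having $Q_v\le2s$ entries in each row $v$. Let $f\subseteq U$ be a pair and let $T$ be a set of $t$ columns. Call $(f,T)$ \emph{admissible} if no $k\in T$ has $f\times\{k\}\subseteq Q$. Consider the family of sets $(f\times T)\setminus Q$, indexed by admissible $(f,T)$. The expected number of occurring members is at most
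\[
\sum_{\{v,v'\}\subseteq U}\frac{(\lambda+pQ_v+pQ_{v'})^t}{t!}
\le\theta\lambda\sum_{\{v,v'\}\subseteq U}\Bigl(1+O\Bigl(\frac{Q_v+Q_{v'}}s\Bigr)\Bigr)
\le0.501\,\theta\lambda u^2=:\mu.
\]
Let $\mathcal B(U,Q,N',b)$ be the event that there is a subfamily of at least $N'$ occurring members using each entry at most $b$ times. For $N'\ge\mu/0.95$, Proposition~\ref{pp:overlap} gives
\begin{equation}\label{eq:B}
\PP(\mathcal B(U,Q,N',b))\le\Bigl(\frac\mu{0.95N'}\Bigr)^{N'/(40tb)}.
\end{equation}
By~\eqref{eq:h}, for $1\le A'\le A$ the number of pairs $(U,Q)$ with $\abs U=u$ and $\abs Q\le A'u$ is at most
\begin{equation}\label{eq:count}
e^{2hu}(ed)^{A'u}\le e^{6A'hu}.
\end{equation}

\emph{Reduction to these events.} Assume the conclusions of Lemmas~\ref{lm:reg}--\ref{lm:popular}, and suppose $U$ has a set $F$ of $\lceil N\rceil\le D_0u$ light edges. For each $f\in F$, choose a set $T_f$ of $t$ features common to its ends. The \emph{load} of an entry is the number of $f\in F$ for which it lies in $f\times T_f$.

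Let $Q$ be any set of at most $Au$ entries equal to one in the rows $U$, and let $W_k=\{v:(v,k)\in Q\}$. By Lemma~\ref{lm:reg}, $Q_v\le2s$ for all $v$. If $(f,T_f)$ is inadmissible, then $f\subseteq W_k\subseteq U\cap C_k$ for some $k$. Since $f$ is light, $\abs{W_k}<\delta K$, and Lemma~\ref{lm:inside} gives $e_0(W_k)\le2\delta D_0\abs{W_k}$. Summing over such $k$,
\begin{equation}\label{eq:inadm}
\#\{f\in F:(f,T_f)\text{ is inadmissible}\}\le2\delta D_0Au=\epsilon_0D_0u/4.
\end{equation}
We now choose $Q$ in one of two ways, depending on $u$.

\emph{Case 1: $\lambda\ge e^{-h/(4t)}$.} Let $Q$ consist of the ones in popular columns, so $\abs Q\le10u$. Other entries have load at most $b=a(u)$. By~\eqref{eq:inadm}, the event $\mathcal B(U,Q,N',b)$ holds with $N'=0.046\,\theta u^2+\epsilon_0D_0u/2$.

Since $\lambda\le1/12$, the base in~\eqref{eq:B} is below $0.96$. In this case $\theta\gtrsim e^{-h/4}$, so
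\[
\frac{bh}{D_0}\le\frac{50\log n}{D_0}+O(he^{-h/4})=o(1).
\]
Thus~\eqref{eq:B} is $e^{-\omega(hu)}$. By~\eqref{eq:count} with $A'=10$, the union over $(U,Q)$ has probability at most $e^{-hu}$.

\emph{Case 2: $\lambda<e^{-h/(4t)}$.} Put $b_j=D_0\rho^{-j}$. The loads sum to $2t\abs F$. So for some $j\in\{0,\dots,8t-1\}$, the entries with load in $(b_{j+1},b_j]$ have total load at most $\abs F/4$. Discard the edges that use these entries.

Let $Q$ consist of the entries whose original load exceeds $b_j$. Then $\abs Q\le2t\rho^ju\le Au$. Discard the inadmissible edges as well. By~\eqref{eq:inadm}, at least $N'=\epsilon_0D_0u/2$ edges remain, so $\mathcal B(U,Q,N',b_{j+1})$ holds.

The base in~\eqref{eq:B} is now at most $3\lambda/\epsilon_0\le e^{-h/(5t)}$. Hence~\eqref{eq:B} is at most
\[
\exp\Bigl(-\frac{\epsilon_0\rho^{j+1}hu}{400t^2}\Bigr)=e^{-13t\rho^jhu}.
\]
By~\eqref{eq:count}, there are at most $e^{12t\rho^jhu}$ choices of $(U,Q)$. The union over $j$, $U$ and $Q$ has probability at most $8te^{-hu}$.

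Finally, $\sum_{1\le u\le 2K}8te^{-h(u)u}\to0$ by~\eqref{eq:h}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pp:density}]
Let $u=\abs U$ and $a_k=\abs{U\cap C_k}$. Classes overlap pairwise in $o(K)$ vertices. So there are at most $3/\delta$ heavy classes, since otherwise $\lceil3/\delta\rceil$ of them would cover more than $2K$ vertices of $U$. If there is a heavy class, then $u\ge\delta K$ and $\sum_{\text{heavy}}a_k\le u+o(K)=(1+o(1))u$. Lemmas~\ref{lm:inside} and~\ref{lm:light} therefore give
\[
e_0(U)\le\theta u\Bigl(0.56\max_ka_k+0.046u+2\epsilon_0K\Bigr).
\]
Given $\X$, we have $e(U)\sim\Bin(e_0(U),q)$. Thus $e(U)\le1.05qe_0(U)+\epsilon_0Du$, except with probability $1.05^{-\epsilon_0Du}$. As $D\gg\log n$, this holds for all $U$ simultaneously w.h.p. Combining the two inequalities proves the proposition.
\end{proof}

\section{PROOFS OF THE PERFECT RECOVERY RESULTS}\label{ap:main}
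\begin{lemma}[Recovery of the classes]\label{lm:classes}
W.h.p., every class is dense and every dense set lies in a class. Consequently $\cC=\{C_1,\dots,C_d\}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lm:reg}, the classes are dense and none contains another. Let $U$ be dense. Proposition~\ref{pp:density} gives a $k$ with $0.9K\le1.2\abs{U\cap C_k}+0.111K$. Hence $\abs{U\cap C_k}\ge0.65K$, and $U'=U\setminus C_k$ has at most $0.36K$ vertices.

Each vertex of $U'$ has at most $0.1D$ neighbors in $C_k$, and so at least $0.8D$ in $U'$. If $U'$ is nonempty, Proposition~\ref{pp:density} bounds its average degree by $(1.3\cdot0.36+0.01)D<0.8D$. Therefore $U'$ is empty.
\end{proof}

\begin{lemma}[Distinct signatures]\label{lm:sign}
W.h.p., the signatures computed from the family $\{C_1,\dots,C_d\}$ are pairwise distinct.
\end{lemma}

\begin{proof}
Fix $k\ne l$ and let $r=\lceil L\rceil$. Condition on columns $k$ and $l$. With overwhelming probability we can select distinct vertices $i_1,\dots,i_r\in C_k\setminus C_l$ and $j_1,\dots,j_r\notin C_k\cup C_l$.

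For $a\in[r]$ and $c\in\{0,1\}$, let $N_{a,c}$ count the other classes that contain exactly one of $i_a,j_a$ and whose size has parity $c$. This count is binomial, with $d-2$ trials and success probability
\[
p(1-p)\bigl(1\pm(1-2p)^{n-2}\bigr)=(1+o(1))p.
\]
So all $N_{a,c}\ge s/2$ with overwhelming probability.

Condition further on the unselected rows and on the sums $\x_{i_a}+\x_{j_a}$. This fixes all class sizes, all $N_{a,c}$, and $\varphi$ on unselected vertices. In particular it fixes the signature of $C_l$. In each other column where a sum equals $1$, an independent fair coin decides which of the two rows holds the one.

The $2r$ coordinates of $\varphi(i_1),\dots,\varphi(i_r)$ are therefore independent shifted $\Bin(N_{a,c},1/2)$ variables. Each takes any given value with probability at most $\sqrt{2/s}$. At most $r!$ values of $(\varphi(i_1),\dots,\varphi(i_r))$ make the two signatures equal. Equality thus has conditional probability at most $(2r/s)^r=n^{-\omega(1)}$. Take a union bound over $k$ and $l$.
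\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(a) By Lemma~\ref{lm:classes} applied to both graphs, $\cC=\{C_k\}$ and $\cC'=\{\pi^*(C_k)\}$. Signatures do not depend on vertex names, so by Lemma~\ref{lm:sign} Step~2 pairs $C_k$ with $\pi^*(C_k)$. The rows of $\X$ are distinct, so $\hat\pi=\pi^*$.

(b) We may now analyze~\eqref{eq:est} with the true classes and the true matching. The averaged features are
\begin{equation}\label{eq:Ybar}
\bar\Y=\X+\frac\sigma{\sqrt2}\,\bm\Xi,
\end{equation}
where $\bm\Xi$ is a standard Gaussian matrix independent of $\X$. The estimator maximizes $\inner{\bar\Y}{\tilde\X}$ over the column permutations $\tilde\X$ of $\X$, which all have the same Frobenius norm.

Condition on $\X$ satisfying Lemma~\ref{lm:reg}(i). If $\tilde\X$ moves $j$ columns, then $\norm{\tilde\X-\X}_F^2\ge(2-o(1))Kj$. The case $\sigma=0$ is now immediate. For $\sigma>0$, the Gaussian tail bound gives
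\[
\PP\bigl(\inner{\bar\Y}{\tilde\X}\ge\inner{\bar\Y}{\X}\bigm|\X\bigr)\le\exp\Bigl(-\frac{\norm{\tilde\X-\X}_F^2}{4\sigma^2}\Bigr)\le d^{-(1+\epsilon/2)j}.
\]
At most $d^j$ permutations move $j$ columns, and $\sum_{j\ge2}d^{-\epsilon j/2}\to0$.
\end{proof}

\section{PROOF OF THE POLYNOMIAL-TIME RESULT}\label{ap:poly}
In this section we also assume $qm/s^2\gg L$, that is, $D\gg sL$.

\subsection{The algorithm}
Fix disjoint vertex sets $V_1,V_2,V_3$ of size $n'=\lfloor n/3\rfloor$. Put $K'=n'p$, $D'=q\theta K'$ and $\kappa=\theta^2K'$. Let $\bPi$ be the orthogonal projection of $\RR^{V_1}$ onto $\one^\perp$. For $v\notin V_1$, let $\bm a_v\in\{0,1\}^{V_1}$ record the edges of $G$ from $v$ to $V_1$, and put $\h_v=\bPi\bm a_v/(q\sqrt\kappa)$.

\begin{enumerate}
\itemsep0em
\item Let $\hat\h$ be the average of $\h_v$ over $V_2$, and let $\bGam=\frac1{K'}\sum_{v\in V_2}(\h_v-\hat\h)(\h_v-\hat\h)^\top$. Find a feasible $\M$ within $1/n$ of the optimum of the semidefinite program
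\begin{equation}\label{eq:sdp}
\text{minimize }\norm{\bGam\M\bGam-\bGam}\quad\text{subject to}\quad0\preceq\M\preceq2\bPi,\quad M_{ww}\le12d/n'\ \ (w\in V_1).
\end{equation}
Set $\bpsi_v=\M^{1/2}(\h_v-\hat\h)$ for $v\in V_3$.
\item For each pair $i,j\in V_3$, let
\[
U_{ij}=\{v\in V_3\setminus\{i,j\}:\inner{\bpsi_i}{\bpsi_v}\ge1/2\text{ and }\inner{\bpsi_j}{\bpsi_v}\ge1/2\}.
\]
If $U_{ij}$ is nonempty, take a top unit eigenvector of the Gram matrix of $(\bpsi_v)_{v\in U_{ij}}$. Let $\hat C$ be the set of vertices where it has absolute value at least $1/(2\sqrt{K'})$.
\item For each such $\hat C$, repeat the following $\lceil\log_2n\rceil$ times: replace $\hat C$ by the vertices of $V_3$ with at least $D'/2$ neighbors in $\hat C$. Then record the set of vertices of $[n]$ with at least $D'/2$ neighbors in $\hat C$.
\item Among the recorded sets that are dense, output the inclusion-maximal ones.
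\end{enumerate}
All steps take polynomial time. By Lemma~\ref{lm:classes}, it suffices to prove that every class is recorded. The diagonal constraint in~\eqref{eq:sdp} will keep the error of the embedding small on each individual class.

\subsection{The edge kernel}
Let $\nu$ be the product Bernoulli$(p)$ measure on $d$ or $d-1$ coordinates, and write $\xb=\x-p\one$. The functions $\prod_{k\in T}\bigl(\xb(k)/\sqrt{p(1-p)}\bigr)$ form an orthonormal basis of $L^2(\nu)$. Let $\sP_a$ project onto the span of those with $\abs T\ge a$. Define the self-adjoint operators
\[
(\sT_j\phi)(\x)=\EE_{\y\sim\nu}\bigl[\phi(\y)\,\one\{\inner\x\y=j\}\bigr],\qquad\sT=\sum_{j\ge t}\sT_j.
\]
In this section $\y$ always denotes a sample from $\nu$.

\begin{lemma}\label{lm:kernel}
For integers $a,b,j\ge0$, we have $\norm{\sP_a\sT_j\sP_b}\le e^4\lambda^j(4/s)^{(a+b)/2}$. In particular $\norm{\sP_a\sT\sP_b}=O(\lambda^ts^{-(a+b)/2})$ for fixed $a,b$.
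\end{lemma}

\begin{proof}
The operator $\sum_jz^j\sT_j$ has kernel $\prod_k(1+(z-1)\x(k)\y(k))$. In the basis above, it is a tensor power of the $2\times2$ matrix
\[
\bm A=\e_1\e_1^\top+(z-1)\bm v\bm v^\top,\qquad\bm v=\bigl(p,\sqrt{p(1-p)}\bigr)^\top.
\]
Let $\bm R=\mathrm{diag}(1,\sqrt s/2)$. For complex $z$ with $\abs z=1/\lambda$, we have $\abs{z-1}\le2/\lambda$. So the entries of $\bm{RAR}$ are bounded in absolute value by those of
\[
\begin{pmatrix}1+2/d&d^{-1/2}\\d^{-1/2}&1/2\end{pmatrix}.
\]
This matrix has norm at most $1+4/d$, so the tensor power of $\bm{RAR}$ has norm at most $e^4$. The tensor power of $\bm R^{-1}$ has norm at most $(4/s)^{a/2}$ on the range of $\sP_a$. Hence $\norm{\sum_jz^j\sP_a\sT_j\sP_b}\le e^4(4/s)^{(a+b)/2}$ on this circle. Cauchy's coefficient estimate finishes the proof.
\end{proof}

\subsection{The embedding}
Condition on the features of $V_1\cup V_2$ and on the edges between these two sets. The pairs $(\x_v,\bpsi_v)$, $v\in V_3$, are then i.i.d.\ copies of a pair $(\x,\bpsi)$. Write $\PP_l$ and $\EE_l$ for further conditioning on $\x(l)=1$.

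\begin{lemma}\label{lm:embed}
W.h.p.\ over the conditioned data, there is a matrix $\W$ such that $\bpsi=\W\xb+\bet$ and the following hold.
\begin{enumerate}
\itemsep0em
\item[(a)] $\norm{\W^\top\W-\I}=o(1)$.
\item[(b)] $\norm{\EE\bet\bet^\top}=o(p)$, and $\norm\bet^2=O(sK/D)$ with overwhelming probability.
\item[(c)] For every $l$, $\EE_l\norm\bet^2=o(s)$. Moreover, under $\PP_l$ we can write $\bet=\zeta\W\e_l+\bet'$, where $\zeta$ is a scalar with $\EE_l\zeta^2=o(1)$ and $\norm{\EE_l\bet'\bet'^\top}=o(1/s)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $(\x,\bm a,\h)$ belong to a generic vertex outside $V_1$. Expectations involving this vertex are conditional on the features of $V_1$. We assume that these features satisfy Lemma~\ref{lm:reg}(i), with $n'$ in place of $n$.

Put $f_{\y}(\x)=\one\{\inner\x\y\ge t\}$. Its degree-one part is $\theta\beta(\y)\inner\y\xb$, where $\beta(\bm0)=0$ and otherwise
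\[
\beta(\y)=\theta^{-1}\PP\bigl(\Bin(\norm\y_1-1,p)=t-1\bigr).
\]
Uniformly over $w\in V_1$, we have $\beta(\x_w)=e^{-\lambda}+o(1)$. Let $\B_0$ have rows $\bu_w=\beta(\x_w)\x_w/\sqrt{K'}$, and put $\B=\bPi\B_0$. Then
\[
\h-\EE\h=\B\xb+\br_1+\br_2,\qquad
\br_1=\frac{\bPi(\bm a-\EE[\bm a\mid\x])}{q\sqrt\kappa},\qquad
\br_2=\frac{\bPi\bigl((\sP_2f_{\x_w})(\x)\bigr)_w}{\sqrt\kappa}.
\]
The three summands are centered and uncorrelated.

\emph{Step 1: $\B$ is well conditioned.} Let $\bc\in\RR^d$ be a unit vector. The operator $\sT$ maps the unit function $\inner\bc\xb/\sqrt{p(1-p)}$ to $\theta\sqrt{p(1-p)}\,\beta(\y)\inner\bc\y$. Lemma~\ref{lm:kernel} gives $\norm{\sP_1\sT\sP_1}=O(\theta p)$, so $\Var(\beta(\y)\inner\bc\y)=O(p)$.

By Bessel's inequality, the same variance is at least $p(1-p)\norm{\bm J\bc}^2$. Here $J_{lk}$ is the expected change in $\beta(\y)\y(k)$ when $\y(l)$ is switched from $0$ to $1$. The diagonal entries of $\bm J$ equal $\theta^{-1}\PP(\Bin(d-1,p^2)=t-1)=e^{-\lambda}+o(1)$. With $Z\sim\Bin(d-2,p^2)$, all other entries equal
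\[
p^2\theta^{-1}\bigl(\PP(Z=t-2)-\PP(Z=t-1)\bigr)\in[-p^2,\,t/d].
\]
So the eigenvalues of $\bm J$ are at least $e^{-\lambda}-\lambda-o(1)>0.8$. Thus $0.6\I\preceq n'\Cov(\bu_w)\preceq O(1)\I$.

Apply Proposition~\ref{pp:cov} to $\bu_w-\EE\bu_w$, with $\Lambda=O(1)$ and $R=O(s/K)=o(1/L)$. Centering at the sample mean instead changes the sum by a rank-one matrix of expected norm $O(s/K)$. Hence w.h.p.
\begin{equation}\label{eq:BB}
\tfrac12\I\preceq\B^\top\B\preceq O(1)\I.
\end{equation}
Each row of $\B$ is a difference of two nonnegative vectors of squared norm at most $(1+o(1))s/K'$. Its squared norm is therefore at most $3d/n'$. It follows that $\M^*=\B(\B^\top\B)^{-2}\B^\top$ is feasible for~\eqref{eq:sdp}.

\emph{Step 2: the residuals.} Before $\bPi$ is applied, $\br_1$ has uncorrelated coordinates of variance $O(\lambda/D)=o(p)$. So $\norm{\EE\br_1\br_1^\top}=o(p)$.

Since $\bPi\one=\bm0$, we may replace $\sP_2f_{\x_w}$ in $\br_2$ by $g_w=\sP_2(f_{\x_w}-\EE_{\y}f_{\y})$. Then $\kappa\norm{\EE\br_2\br_2^\top}$ is at most the norm of the Gram matrix of the $g_w$ in $L^2(\nu)$. These are i.i.d.\ vectors, and their second-moment operator has norm $\norm{\sP_1\sT\sP_2}^2=O(\lambda^{2t}/s^3)$. Also $\norm{g_w}^2=O(\lambda^t)$ whenever $\abs{S_w}\le2s$. Proposition~\ref{pp:cov} gives, w.h.p.,
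\[
\norm{\EE\br_2\br_2^\top}=O\Bigl(\frac{n\lambda^{2t}/s^3+\lambda^tL}\kappa\Bigr)=O\Bigl(\frac ps+\frac{psL}D\Bigr)=o(p).
\]

\emph{Step 3: proof of (a) and (b).} With overwhelming probability, the generic vertex has at most $2s$ features and $O(sD)$ neighbors in $V_1$. In that case $\norm\h^2=O(sK/D)$. By Markov's inequality, w.h.p.\ this probability remains overwhelming given the features of $V_1$.

Therefore $\EE\norm{\hat\h-\EE\h}^2=O(ps/D)$, and w.h.p.\ $\norm{\hat\h-\EE\h}^2=o(p)$. Apply Proposition~\ref{pp:cov} to $(\h_v-\EE\h)/\sqrt{K'}$ for $v\in V_2$, with $\Lambda=O(1)$ and $R=O(s/D)$. Together with Step~2, it gives $\norm{\bGam-\B\B^\top}=o(1)$.

The objective of~\eqref{eq:sdp} at $\M^*$ is thus $o(1)$. So $\norm{\B(\B^\top\M\B-\I)\B^\top}=o(1)$, and~\eqref{eq:BB} proves (a) for $\W=\M^{1/2}\B$. Now
\[
\bet=\M^{1/2}(\br_1+\br_2+\EE\h-\hat\h).
\]
The first part of (b) follows from Step~2 and the bound on $\hat\h$. The second follows from $\norm\bet\le\norm\bpsi+\norm{\W\xb}$.

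\emph{Step 4: proof of (c).} For a function $g$ of $\x$, let $\mathsf A_lg$ be its average over coordinate $l$. Let $\partial_lg$ be its change when that coordinate is switched from $0$ to $1$. On $\{\x(l)=1\}$ we have $g=\mathsf A_lg+(1-p)\partial_lg$. Moreover $\partial_l\sP_2=\sP_1\partial_l$ and $\partial_lf_{\y}=\y(l)f'_{\y}$, where
\[
f'_{\y}(\x)=\one\Bigl\{\sum_{k\ne l}\x(k)\y(k)=t-1\Bigr\}.
\]
Put $g'_w=\x_w(l)\,\sP_1(f'_{\x_w}-\EE_{\y}f'_{\y})$ and $\zeta_0=(1-p)\theta^{-1}\sP_1\EE_{\y}f'_{\y}$. Under $\PP_l$,
\[
\br_2=\mathsf A_l\br_2+\br_3+\br_4,\qquad
\br_3=\frac{(1-p)\bPi(g'_w(\x))_w}{\sqrt\kappa},\qquad
\br_4=\zeta_0(\x)\frac{\bPi\one_{C_l\cap V_1}}{\sqrt{K'}}.
\]
We bound each term of $\bet$ under $\PP_l$. We use $\M=\bPi\M\bPi$, $\tr\M\le12d$, and $\sum_{w\in C_l\cap V_1}M_{ww}=O(s)$.
\begin{itemize}
\item By Jensen's inequality and Step~2, the second-moment matrix of $\mathsf A_l\br_2$ has norm $o(p)$. So does that of $\EE\h-\hat\h$. Their contribution to $\EE_l\norm\bet^2$ is $o(p)\tr\M=o(s)$.
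\item Before $\bPi$ is applied, $\br_1$ has uncorrelated coordinates. Their variances are $O(1/D)$ on $C_l$ and $O(\lambda/D)$ elsewhere. Its second-moment matrix thus has norm $o(1/s)$. Its contribution to $\EE_l\norm\bet^2$ is $O((s+d\lambda)/D)=O(s^2/D)=o(s)$.
\item The $g'_w$ are i.i.d., with $\norm{g'_w}^2=O(\theta)$ whenever $\abs{S_w}\le2s$. Their second-moment operator has norm $p\norm{\sP_1\sT_{t-1}\sP_1}^2=O(p\theta^2/s^2)$. By Proposition~\ref{pp:cov}, simultaneously for all $l$, the second-moment matrix of $(g'_w(\x))_w/\sqrt\kappa$ has norm $O(s^{-2}+L/D)=o(1/s)$. This vector is supported on $C_l$, so $\br_3$ contributes $o(1)$ to $\EE_l\norm\bet^2$.
\item By Lemma~\ref{lm:kernel}, $\EE_l\zeta_0^2\le\theta^{-2}\norm{\sP_1\sT_{t-1}}^2=O(1/s)$. So $\br_4$ contributes $O(1/s)$ to $\EE_l\norm\bet^2$. Also $\norm{\bPi\one_{C_l\cap V_1}/\sqrt{K'}-e^\lambda\B\e_l}=o(1)$. Hence the second-moment matrix of $\br_4-e^\lambda\zeta_0\B\e_l$ has norm $o(1/s)$.
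\end{itemize}
Since $p\le1/s$ and $\norm\M\le2$, part (c) holds with $\zeta=e^\lambda\zeta_0$.
\end{proof}

\subsection{From the embedding to the classes}
Assume the conclusions of Lemma~\ref{lm:embed}, and put $\bc_v=\W^\top\bpsi_v$. Let $\gamma_n\to0$ sufficiently slowly. Call a pair $i,j\in C_k\cap V_3$ \emph{good for $k$} if both $v\in\{i,j\}$ satisfy
\begin{equation}\label{eq:good1}
\norm{\bc_v-\x_v}^2\le\gamma_ns,\qquad\abs{S_v}\le1.1s,\qquad\norm{\bpsi_v}^2\le2s,\qquad\abs{\bc_v(k)-1}\le0.01,
\end{equation}
and
\begin{equation}\label{eq:good2}
\min\{\abs{\bc_i(l)},\abs{\bc_j(l)}\}\le0.01\qquad\text{for all }l\ne k.
\end{equation}

\begin{lemma}\label{lm:good}
W.h.p.\ there is a good pair for every $k$.
\end{lemma}

\begin{proof}
Let $\xb^\circ$ be $\xb$ with coordinate $k$ set to zero. Under $\PP_k$, we have $\W^\top\bpsi=\xb+\bm\xi_1+\bm\xi_2$, where
\[
\bm\xi_1=(1-p)(\W^\top\W-\I)\e_k+\zeta\W^\top\W\e_k,\qquad
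\bm\xi_2=(\W^\top\W-\I)\xb^\circ+\W^\top\bet'.
\]
Lemma~\ref{lm:embed} gives
\[
\EE_k\norm{\bm\xi_1}^2=o(1),\qquad\EE_k\norm{\bm\xi_2}^2=o(s),\qquad\max_l\EE_k\bm\xi_2(l)^2=o(1/s).
\]
By these bounds, $\EE_k\norm\bet^2=o(s)$, and the concentration of $\norm\x_1$, the conditions~\eqref{eq:good1} and $\norm{\bm\xi_1}\le0.001$ hold with probability $1-o(1)$.

Mark $l\ne k$ if $\x(l)=1$ or $\abs{\bm\xi_2(l)}>0.005$. This has probability at most $p+p_l$, where $\max_lp_l=o(1/s)$ and $\sum_lp_l=o(s)$. Two independent samples share a marked coordinate with probability at most $\sum_l(p+p_l)^2\le\lambda+o(1)$. At an unmarked coordinate, $\W^\top\bpsi$ has absolute value at most $p+\norm{\bm\xi_1}+0.005$. So two independent samples from $\PP_k$ form a good pair with probability at least $1/2$.

With overwhelming probability, $C_k\cap V_3$ contains at least $K'/3$ disjoint pairs. Given $C_k\cap V_3$, these pairs are independent, so none is good with probability at most $2^{-K'/3}$. Take a union bound over $k$.
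\end{proof}

\begin{lemma}\label{lm:round}
W.h.p., for every $k$ and every pair good for $k$, the set $\hat C$ from step~2 of the algorithm differs from $C_k\cap V_3$ in $o(K)$ vertices.
\end{lemma}

\begin{proof}
Condition on the data of $i$ and $j$, and suppose the pair is good for $k$. Let $\chi$ be the indicator that a fresh $\bpsi$ has inner product at least $1/2$ with both $\bpsi_i$ and $\bpsi_j$.

Let $v\in\{i,j\}$ and suppose $\abs{\bc_v(l)}\le1.01$. Under $\PP_l$, Lemma~\ref{lm:embed}(c) and~\eqref{eq:good1} give
\[
\inner{\bpsi_v}\bpsi=\inner{\bc_v}\xb+\zeta\bc_v(l)+\inner{\bpsi_v}{\bet'}
=\bc_v(l)+\sum_{k'\in S_v\setminus\{l\}}(\x(k')-p)+\text{error},
\]
where the error has second moment $o(1)$. The sum is always at least $-1.1\lambda>-0.1$. It is positive with probability at most $1.1\lambda<0.092$.

For $l=k$, apply this to both $i$ and $j$. For $l\ne k$, apply it to the vertex supplied by~\eqref{eq:good2}. Without conditioning, Lemma~\ref{lm:embed}(b) similarly shows that $\inner{\bpsi_v}\bpsi-\inner{\x_v}\xb$ has second moment $o(1)$. We obtain
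\[
\EE_k\chi=1-o(1),\qquad\EE_l\chi\le0.1\quad(l\ne k),\qquad\EE\chi\le0.1.
\]

Let $\bm H=p^{-1}\EE[\chi\,\xb\xb^\top]$. Its diagonal entries are $\EE_l\chi+O(p)$. For a unit vector $\bc\perp\e_k$, Cauchy--Schwarz and independence give
\[
\frac1p\Bigl\lvert\EE\Bigl[\chi\sum_{l\ne l'}\bc(l)\bc(l')\xb(l)\xb(l')\Bigr]\Bigr\rvert\le\sqrt{2\EE\chi}<0.45,\qquad
\abs{\e_k^\top\bm H\bc}\le\frac{\EE\abs{\xb(k)}\;\EE\abs{\inner\bc\xb}}p\le2\sqrt p.
\]
So $\bm H$ is within $o(1)$ of $\e_k\e_k^\top+\bm H'$, where $\bm H'$ acts on $\e_k^\perp$ and has norm at most $0.6$.

Let $\bar\X$ and $\bm\Psi$ have rows $\xb_v$ and $\bpsi_v$ for $v\in U_{ij}$. Apply Proposition~\ref{pp:cov} to the copies of $\chi\xb/\sqrt{K'}$, with $\Lambda=1$ and $R=2s/K'$. It gives $\norm{\bar\X^\top\bar\X/K'-\bm H}=o(1)$, simultaneously for all pairs $i,j$. By Davis--Kahan, the top right singular vector of $\bar\X$ is within $o(1)$ of $\pm\e_k$. Hence the top left singular vector is within $o(1)$ of $\pm\bar\X\e_k/\sqrt{K'}$, and so of $\pm\one_{U_{ij}\cap C_k}/\sqrt{K'}$. Comparing norms shows that $\abs{U_{ij}\cap C_k}=(1+o(1))K'$.

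By Lemma~\ref{lm:embed}(b) and Proposition~\ref{pp:cov}, $\norm{\sum_{v\in V_3}\bet_v\bet_v^\top}=o(K)$. With Lemma~\ref{lm:embed}(a), this gives $\norm{\bm\Psi\bm\Psi^\top-\bar\X\bar\X^\top}=o(K')$. By Davis--Kahan again, the eigenvector used by the algorithm is within $o(1)$ of $\pm\one_{U_{ij}\cap C_k}/\sqrt{K'}$. Thresholding it misclassifies $o(K)$ vertices of $U_{ij}$. Since $\abs{C_k\cap V_3}=(1+o(1))K'$, only $o(K)$ members of $C_k\cap V_3$ lie outside $U_{ij}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:poly}]
Fix $k$. By Lemmas~\ref{lm:good} and~\ref{lm:round}, some run of step~3 starts with an error set $U=\hat C\,\triangle\,(C_k\cap V_3)$ of size at most $0.03K'$. By Lemma~\ref{lm:reg}(ii) with $V=V_3$, any vertex misclassified after one update has at least $0.4D'$ neighbors in $U$. In particular an empty error set stays empty.

Suppose that $U$ is nonempty and that a set $U'$ of $\lceil\abs U/2\rceil$ vertices is misclassified after the update. Then $U\cup U'$ has at most $2\abs U\le0.06K'$ vertices and average degree at least $0.1D'$. The graph $G[V_3]$ is an instance of our model with $n'$ vertices. So Proposition~\ref{pp:density} bounds this average degree by $(1.3\cdot0.06+0.01)D'<0.1D'$, a contradiction.

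Each update therefore at least halves the error, and the iteration ends at $C_k\cap V_3$. By Lemma~\ref{lm:reg}(ii), the recorded set is $C_k$. This holds for all $k$ on one event of high probability. By Lemma~\ref{lm:classes}, step~4 outputs exactly the classes.
\end{proof}

\section{PROOF OF THE IMPOSSIBILITY RESULT}\label{ap:lower}
\begin{proof}[Proof of Theorem~\ref{th:lower}]
Reveal $\pi^*$ and the unordered family of columns of $\X$. We may assume Lemma~\ref{lm:reg}(i), so the columns are distinct. Their order is uniform and independent of the edges. Its posterior is proportional to $\exp(2\inner{\bar\Y}{\tilde\X}/\sigma^2)$, with $\bar\Y$ as in~\eqref{eq:Ybar}. The estimator most likely to be correct therefore maximizes $\inner{\bar\Y}{\tilde\X}$. It suffices to show that w.h.p.\ some transposition beats $\X$.

Condition on $\X$. For $k<l$, define
\[
g_{kl}=K^{-1/2}\inner{\one_{C_k}-\one_{C_l}}{\bm\Xi\e_l-\bm\Xi\e_k}.
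\]
Exchanging columns $k$ and $l$ changes the objective by
\begin{equation}\label{eq:swap}
\sigma\sqrt{K/2}\;g_{kl}-\abs{C_k\triangle C_l}=\sigma\sqrt{K/2}\;g_{kl}-(2+o(1))K.
\end{equation}
The $g_{kl}$ are centered and jointly Gaussian with variance $4+o(1)$. Their covariance is $1+o(1)$ when two pairs share one index, and $0$ when the pairs are disjoint. Up to $o(1)$, these are the covariances of
\[
g^*_{kl}=\xi_{kl}+\xi_{lk}-\xi_{kk}-\xi_{ll},
\]
where the $\xi_{kl}$ are independent standard Gaussians. The variance of the difference of two distinct $g^*_{kl}$ is at least $6$. So Sudakov--Fernique gives $\EE\max g_{kl}\ge(1-o(1))\EE\max g^*_{kl}$.

Fix $\gamma\in(0,1)$. The number of $k$ with $\xi_{kk}\le-(1-\gamma)\sqrt{\log d}$ is binomial with mean $d^{1-(1-\gamma)^2/2-o(1)}\gg\sqrt d$. W.h.p.\ these indices form at least $d$ pairs. On these pairs, the sums $\xi_{kl}+\xi_{lk}$ are independent $\cN(0,2)$ variables. W.h.p.\ the largest of them is at least $(2-\gamma)\sqrt{\log d}$. Thus $\max g^*_{kl}\ge(4-3\gamma)\sqrt{\log d}$ w.h.p.

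Both maxima have bounded variance, and $\gamma$ is arbitrary. It follows that $\max g_{kl}\ge(4-o(1))\sqrt{\log d}$ w.h.p. If $\sigma^2\ge(1+\epsilon)K/(2\log d)$, the largest value of~\eqref{eq:swap} is then at least
\[
\bigl(2\sqrt{1+\epsilon}-2-o(1)\bigr)K>0.\qedhere
\]
\end{proof}

\end{document}
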